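# The Price of Crafting Experts in Online (Non-)Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistically tempered algorithms approximate a minimiser of each loss and use it as an expert for the next round. Their guarantees involve the path length of these experts, which leaves open what a given amount of computation achieves in a given environment. We answer this question for Lipschitz losses whose minimisers have path length $P$, when $K$ extra queries are allowed per round. In high dimension, the minimax dynamic regret over $T$ rounds is $\Theta(P+T^{1/3}P^{2/3}K^{-1/6})$ for strongly convex losses. It is $\Theta(P+T^{2/3}P^{1/3}K^{-1/3})$ for non-convex losses satisfying the restricted secant inequality. Minimisers are equally hard to locate in the two classes, and the gap between the rates is the gain from tempering. We also determine the dependence on the dimension up to logarithmic factors, when it exceeds a multiple of $K+\log T$. The lower bounds hold for randomised learners that observe derivatives of all orders.

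## 1 Introduction

An online learner chooses a point $\hat x_t$ in a convex set $\mathcal K$ of diameter $D$, and then suffers a $G$-Lipschitz loss $\ell_t$. In a changing environment, its performance is measured by the dynamic regret
$$\operatorname{D-Regret}_T=\sum_{t=1}^T\big(\ell_t(\hat x_t)-\ell_t(u_t)\big),\qquad u_t\in\operatorname{argmin}_{\mathcal K}\ell_t .$$
The difficulty of the problem is described by a bound $P$ on the path length $P_T(u)=\sum_{t<T}\|u_{t+1}-u_t\|$.

**Dynamic regret and gradient queries.** For convex losses, one gradient per round gives regret $O(\sqrt{T(1+P)})$ (Zinkevich, 2003; Zhang et al., 2018). Strong convexity improves this to $\tilde O(T^{1/3}P^{2/3})$, a rate obtained by Baby and Wang (2022) with dimension factors and by Wang et al. (2026) without them. These results allow arbitrary comparators. If the losses are also smooth, the regret against minimisers is $O(1+P)$ (Mokhtari et al., 2016), and several gradient steps per round give further gains (Zhang et al., 2017). Those constants grow with the condition number.

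**Tempered optimism.** Haddouche, Wintenberger and Guedj (2023) do not assume smoothness. They take as expert an approximate minimiser $\nu_t$ of $\ell_t$, with error $\xi_t=\ell_t(\nu_t)-\ell_t(u_t)$, and trust it only in part. For non-convex losses and $\xi_t\le\xi$, their OT-OGD algorithm has regret $O(\sqrt{T(1+P_T(\nu))}+\xi T)$. For convex losses, their D-OGD algorithm has regret $O(P_T(\nu)+\sqrt T)$. Its experts come from CONSTRUCT, an inner gradient descent costing $O(T^2)$ queries in total, or $O(T^{3/2})$ under strong convexity. They ask whether CONSTRUCT is the best way to obtain experts, mentioning Newton's method as an alternative. They also ask which other properties an expert might satisfy.

**What does an expert cost?** The path length $P_T(\nu)$ depends on the inner procedure, so these bounds do not say what $K$ queries per round achieve when $P_T(u)\le P$. They also do not separate tempering from full trust. The rule $\hat x_{t+1}=\nu_t$ has regret at most
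$$GD+GP_T(\nu)+\sum_{t}\xi_t, \tag{1}$$
which matches both bounds because $P_T(\nu)\le DT$.

**Contributions and outline.** We determine the minimax regret as a function of the number of queries. For $G$, $D$ and the curvature of order one, the rate is $P$ plus the term below.

| | Non-convex (secant inequality) | Strongly convex |
|---|---|---|
| Large dimension $d$ | $X=T^{2/3}P^{1/3}K^{-1/3}$ | $Y=T^{1/3}P^{2/3}K^{-1/6}$ |
| $K$ queries in each round, $d\gtrsim K+\log T$ | $\min\{X,\ d^{1/4}\sqrt{TP/K}\}$ | $\min\{Y,\ d^{1/8}T^{1/4}P^{3/4}K^{-1/4},\ \sqrt d\,P\}$ |
| $KT$ queries in total, any $d$ | $\min\{X,\ dP/K\}$ | $\min\{Y,\ P\sqrt{d/K}\}$ |

The first row is tight up to constants, and the others up to logarithmic factors. Section 2 treats non-convex losses and gives the construction behind the lower bounds. Section 3 treats strongly convex losses and presents a tempered algorithm that attains the optimal rate. The remaining proofs are in the appendix.

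## 2 Online Non-Convex Learning on a Query Budget

**Framework.** Let $\mathcal K\subset\mathbb R^d$ be the Euclidean ball of diameter $D$ centred at the origin. Fix integers $T,K\ge1$ and positive numbers $G,\lambda,P$ with $\lambda D\le G/2$ and $D\le P\le DT$. The learner knows these parameters. We write $\delta=P/T$ for the average drift. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

**Definition 2.1.** A $C^1$ function $\ell:\mathbb R^d\to\mathbb R$ with $\|\nabla\ell\|\le G$ on $\mathcal K$ is a *secant loss* if, for some $u\in\mathcal K$,
$$\langle\nabla\ell(x),x-u\rangle\ge\lambda\|x-u\|^2\qquad\text{for all }x\in\mathcal K. \tag{2}$$
It is a *strongly convex loss* if $\ell-\frac\lambda2\|\cdot\|^2$ is convex on $\mathcal K$.

Condition (2) is the restricted secant inequality of Zhang and Yin (2013). Integrating it along segments gives $\ell(x)-\ell(u)\ge\frac\lambda2\|x-u\|^2$, and shows that $u$ is the only local minimiser. Every strongly convex loss is a secant loss. Gradient descent converges on secant losses, so it implements the oracle that OT-OGD requires.

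**Counting the queries.** A query at $x\in\mathcal K$ returns the value of a loss and all its existing derivatives at $x$. After choosing $\hat x_t$, the learner receives this information about $\ell_t$ at $\hat x_t$ for free. Further queries are adaptive and obey one of two budgets.

- A *per-round budget* allows $K$ queries to $\ell_t$ during round $t$.
- A *pooled budget* allows $KT$ queries in total, at any time and to any loss already suffered.

The losses are fixed in advance and satisfy $P_T(u)\le P$. The learner may be randomised. We denote the minimax expected regret by $\mathcal R^{\rm sec},\mathcal R^{\rm cvx}$ under a per-round budget, and by $\bar{\mathcal R}^{\rm sec},\bar{\mathcal R}^{\rm cvx}$ under a pooled one. Thus $\bar{\mathcal R}\le\mathcal R$. All our upper bounds are deterministic and use only values and gradients.

The rates are expressed through three lengths,
$$r_1=\Big(\frac{G^2\delta}{\lambda^2K}\Big)^{1/3},\qquad r_2=\Big(\frac{G\delta\sqrt d}{\lambda K}\Big)^{1/2},\qquad r_3=\frac{d\delta}K .$$
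Set $r_\infty=\min\{D,r_1\}$, $r=\min\{r_\infty,r_2\}$ and $\bar r=\min\{r_\infty,r_3\}$. Let $L=\log(3KT)$ and $\bar L=\log(3G/(\lambda\delta))$. Some statements assume
$$d\ge\max\{72K,\ 32\log(16T)\}. \tag{3}$$

**Theorem 2.2.**

1. In every dimension, $\mathcal R^{\rm sec}\lesssim GT(\delta+r_\infty)$. If $d\ge Kr_\infty/\delta$, then $\bar{\mathcal R}^{\rm sec}\asymp\mathcal R^{\rm sec}\asymp GT(\delta+r_\infty)$.
2. Under (3), $\ GT(\delta+r)\lesssim\mathcal R^{\rm sec}\lesssim L^{1/4}\,GT(\delta+r)$.
3. In every dimension, $\ GT(\delta+\bar r)\lesssim\bar{\mathcal R}^{\rm sec}\lesssim\bar L\,GT(\delta+\bar r)$.
4. If $K\ge11d\bar L$, then $\mathcal R^{\rm sec}\asymp\mathcal R^{\rm cvx}\asymp GP$.

Each upper bound is attained by building suitable experts and playing $\hat x_{t+1}=\nu_t$. In high dimension, no way of tempering those experts improves the worst-case regret by more than a constant.

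**The cost of the oracle.** Take $G,D,\lambda$ of order one. A dimension-free regret of order $\sqrt{TP}$ is the rate of OT-OGD with exact minimisers. By part 1, order $\sqrt{T/P}$ queries per round are necessary and sufficient for it. Convex losses need only one, so non-convexity has a polynomial cost even without spurious local minima.

**Comparison with literature.** Madden et al. (2021) prove tracking lower bounds for smooth strongly convex losses. Campolongo and Orabona (2021) observe that offline non-smooth lower bounds limit dynamic regret under gradient feedback. Our construction starts from the maximum of signed coordinates of Nemirovski and Yudin (1983). We analyse it through string guessing and random tie-breaking, following Braun et al. (2017). Hiding one function behind another by taking a maximum appears in Bubeck et al. (2019). The additional ingredient here is the use of two time scales.

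**Locked losses.** The minimiser will have two parts, a *key* and a *target*. Queries reveal nothing about the target until the key has been found. The key can be much shorter than the target, so Nature can replace it often at little cost in path length. A per-round budget then keeps the target hidden for far more than $d$ queries. This produces the radius $r_2=r_1^{3/4}r_3^{1/4}$.

**Proposition 2.3.** Let $1\le m\le n$ be integers. Set $\rho=n\delta/4$, $N=36mK$ and $J=\lceil n/m\rceil$. Assume
$$\rho\le\frac D4,\qquad N\le\frac d2,\qquad 768\,\lambda\rho^2\le G\delta\sqrt{\frac mK},\qquad J\le\frac{e^{N/8}}{16}. \tag{4}$$
Then $\mathcal R^{\rm sec}\ge GPn/512$. If also $n\le d/2$, then $\mathcal R^{\rm cvx}\ge GP\sqrt n/256$. When $m=n$, the same bounds hold for a pooled budget.

*Proof.* We give a distribution on sequences of $C^\infty$ losses. By conditioning on the learner's random seed, it suffices to treat deterministic learners.

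*Step 1: the losses.* Put $\gamma=G/4$ and $\varepsilon=16\lambda\rho^2/G$. By (4),
$$\varepsilon\sqrt N\le m\delta/8\le\rho/2. \tag{5}$$
Let $k=N$ in the secant case and $k=n$ in the convex case. Write $x'=(x_{N+1},\dots,x_{N+k})$.

Since $n\le D/\delta\le T$, the horizon contains $B=\lfloor T/n\rfloor\ge T/(2n)$ blocks of $n$ rounds. Any remaining rounds repeat the last loss. Divide each block into $J$ epochs of at most $m$ rounds. Draw independently:

- for each block, a target $b$ uniform in $\{\pm\rho/(2\sqrt k)\}^k$;
- for each epoch, a key $s$ uniform in $\{\pm1\}^N$, and exponential offsets $o_1,\dots,o_N$ of mean $\omega$.

During an epoch, let $u=(\varepsilon s,b,0)$, so that $\|u\|\le\rho$. Define
$$S(x)=\max_{i\le N}(-s_ix_i-o_i),$$
$$f(x)=\max\Big\{\frac\lambda2\|x-u\|^2,\ \ \frac\lambda2(\|x\|+\rho)^2+\gamma\Big(S(x)+\frac\varepsilon4\Big)\Big\}. \tag{6}$$
Let $\bar f$ be the convolution of $f$ with a smooth radial probability density supported in the ball of radius $\tau\le\varepsilon/16$. We choose $\omega$ and $\tau$ in Step 4.

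In the $j$-th round of the block, the loss is $\bar f+\gamma\pi_j$, where
$$\pi_j(x)=\begin{cases}W(\|x-u\|)&\text{in the secant case},\\[2pt] \sqrt{(x'_j-b_j)^2+\rho^2/(16n)}&\text{in the convex case}.\end{cases}$$
Here $W$ is a fixed smooth function with $0\le W'\le1$ that vanishes near $0$ and equals $\rho/8$ on $[\rho/4,\infty)$.

*Step 2: admissibility.* Both terms in (6) are $\lambda$-strongly convex. On the ball of radius $3D/4$, their Lipschitz constants are at most $\lambda D+\gamma\le3G/4$. Hence $\bar f$ is $\lambda$-strongly convex, and the losses have gradients bounded by $G$ on $\mathcal K$.

Since $S(u)\le-\varepsilon$, the second term in (6) is at most $2\lambda\rho^2-3\gamma\varepsilon/4=-\lambda\rho^2$ at $u$. It remains negative within distance $\tau\le\lambda\rho^2/G$ of $u$. There $f$ equals the first term, so $\nabla\bar f(u)=0$. In the convex case, $\pi_j$ is convex and minimal at $u$. In the secant case, $\langle\nabla\pi_j(x),x-u\rangle\ge0$. Each loss therefore lies in the required class and has minimiser $u$.

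There are at most $T/m$ changes of key inside blocks, each of length at most $m\delta/4$ by (5). There are at most $T/n$ changes of block, each of length at most $2\rho=n\delta/2$. Thus $P_T(u)\le P$.

*Step 3: a simulated run.* Fix a block and condition on all earlier blocks. Queries to their losses are answered truthfully. Call a *probe* any prediction made in the block, or any query made during the block to one of its losses. A probe always concerns the current key, since either the budget is per-round or $J=1$.

In the simulation, all indices $i\le N$ are *unexposed* at the start of each epoch. A probe at $x$ gives index $i$ the score $|x_i|-o_i$. It scans the unexposed indices by decreasing score and exposes their pairs $(s_i,o_i)$. The scan stops after the first index with $s_i\ne\operatorname{sign}(x_i)$, where $\operatorname{sign}(0)=1$.

The simulated answer is computed from the loss with these changes:

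- $f$ is replaced by the second term of (6), with the maximum in $S$ restricted to exposed indices;
- in the secant case, $\pi_j$ is replaced by the constant $\rho/8$.

The simulation halts if a scan runs out of indices, or if the learner attempts more than $Q=N/4=9mK$ probes in one epoch. We extend the learner's strategy arbitrarily to transcripts that no admissible sequence produces. Consider four events in the simulation.

- $E_1$: a scan runs out of indices.
- $E_2$: some offset in the block exceeds $\varepsilon/8$.
- $E_3$: at some probe, two previously unexposed indices have scores within $2\tau$ of each other.
- $E_4$ (secant case only): some probe satisfies $\|x'-b\|\le\rho/4$.

Until one of these occurs, the simulated and true answers agree. To see this, let the scan at $x$ stop at $i$, so that $-s_ix_i=|x_i|$. For $\|y-x\|\le\tau$ and any still unexposed index $l$,
$$-s_iy_i-o_i\ \ge\ |x_i|-o_i-\tau\ >\ |x_l|-o_l+\tau\ \ge\ -s_ly_l-o_l .$$
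So $S(y)$ is attained at an exposed index. Moreover $S(y)\ge-o_i-\tau\ge-\varepsilon/4$. As $\|y-u\|\le\|y\|+\rho$, the second term of (6) is then the maximum. These values of $f$ determine every derivative of $\bar f$ at $x$. In the secant case, $\pi_j$ equals $\rho/8$ near $x$ unless $E_4$ occurs.

*Step 4: the four events are unlikely.* Condition on $b$, the earlier epochs and the exposures so far. This history constrains each unexposed offset only by a lower bound, and does not constrain the unexposed signs. Those signs remain independent and uniform. Those offsets remain independent shifted exponentials, with densities at most $1/\omega$.

Each exposure therefore ends its scan according to a fresh fair coin. An epoch can cause $E_1$ only if $N$ such coins give fewer than $N/4$ successes. Hoeffding's inequality yields $\mathbb P(E_1)\le Je^{-N/8}\le1/16$.

Union bounds give $\mathbb P(E_2)\le JNe^{-\varepsilon/(8\omega)}$ and $\mathbb P(E_3)\le4JQN^2\tau/\omega$. Choose $\omega$, and then $\tau$, so that both are at most $1/16$. These choices do not depend on the learner.

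In the secant case the simulation is independent of $b$. For fixed $x'$, the inequality $\|x'-b\|\le\rho/4=\|b\|/2$ forces $x'\ne0$ and $\langle b,x'\rangle\ge\frac{\sqrt3}2\|b\|\|x'\|$. This has probability at most $e^{-3N/8}$, again by Hoeffding's inequality. Hence $\mathbb P(E_4)\le JQe^{-3N/8}\le Je^{-N/8}\le1/16$.

*Step 5: the regret.* Call a block *clean* if none of the four events occurs and the true run makes at most $Q$ probes in each epoch. On a clean block the two runs coincide.

A per-round budget allows at most $m(K+1)\le Q$ probes per epoch. With a pooled budget and $m=n$, exceeding $Q$ takes more than $8nK$ queries. This can happen in at most $T/(8n)\le B/4$ blocks. In either case the expected number of clean blocks is at least $B/2$. Clean blocks therefore contain at least $T/4$ rounds in expectation.

In the secant case, each round of a clean block has regret at least $\gamma\rho/8$. Every other round has non-negative regret. The total is at least $T\gamma\rho/32=GPn/512$.

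In the convex case, consider the $j$-th round of a block. Let $A_j$ be the event that $E_2$ fails and the simulation reaches this round without $E_1$ or $E_3$. This event contains the event that the block is clean. On $A_j$, the true prediction equals the simulated prediction $x$. Both $A_j$ and $x$ depend only on the keys, the offsets and $b_1,\dots,b_{j-1}$. Averaging over $b_j=\pm\rho/(2\sqrt n)$ bounds the expected regret of the round below by
$$\gamma\,\mathbb E\Big[\mathbf 1_{A_j}\Big(|x'_j-b_j|-\frac\rho{4\sqrt n}\Big)\Big]\ge\mathbb P(A_j)\,\frac{\gamma\rho}{4\sqrt n}.$$
The total is at least $T\gamma\rho/(16\sqrt n)=GP\sqrt n/256$. ∎

Appendix A chooses $m$ and $n$. The upper bounds of Theorem 2.2 are proved in Appendices C and D.

**Remark 2.4.** Steps 1–4 and the count of clean blocks in the secant case remain valid with $\pi_j=0$ in both runs. The losses are then strongly convex, and $\mathbb E\sum_t\|\hat x_t-u_t\|\ge T\rho/16$. The upper bounds of Theorem 2.2 are also proved by controlling this sum. Hence, for both classes, the minimax tracking error $\mathbb E\sum_t\|\hat x_t-u_t\|$ obeys the bounds of Theorem 2.2 divided by $G$.

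## 3 The Value of Tempering in Online Convex Learning

By Remark 2.4, convexity does not help to locate the minimisers. It does help to use an inaccurate expert. Following an expert at distance $\rho$ from the minimiser can cost $G\rho$ per round. With convex losses, tempering reduces this to about $G\sqrt{\delta\rho}$.

### 3.1 The TEMPER algorithm

TEMPER keeps an anchor $v_t$ that moves slowly towards the experts. It adds a correction $w_t$ driven by the gradients at its own predictions. Given $\rho>0$ and $A\ge1$, define
$$q(s)=\min\{s/\rho,A\},\qquad h(s)=s\,q(s),$$
$$R(a)=\begin{cases}\rho/(1-a),&0\le a\le1-1/A,\\ \rho Ae^{A(a-1)+1},&a\ge1-1/A.\end{cases}$$
Thus $R(0)=\rho$ and $R'=h(R)$. Write $\operatorname{dir}(x)=x/\|x\|$, with $\operatorname{dir}(0)=0$.

> **Algorithm 1: TEMPER**
>
> **Parameters:** a compact convex set $\mathcal C$ with projection $\Pi_{\mathcal C}$, $\rho>0$, $A\ge1$ and $0<\eta\le1/(4A)$.
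>
> **Initialisation:** $v_1\in\mathcal C$ and $\theta_1=0$.
>
> For $t=1,2,\dots$:
> 1. Set $w_t=(R(\|\theta_t\|)-\rho)\operatorname{dir}(\theta_t)$ and predict $\hat x_t=\Pi_{\mathcal C}(v_t+w_t)$.
> 2. Receive a gradient $\nabla_t$ and an expert $\nu_t\in\mathcal C$.
> 3. Set $g_t=\frac12\big(\nabla_t/G+\operatorname{dir}(v_t+w_t-\hat x_t)\big)$, $\ \theta'=\theta_t-\eta g_t$ and $a=\min\{\|\theta'\|,2\}$.
> 4. Set $\theta_{t+1}=\big(a-4\eta^2q(R(a))\big)_+\operatorname{dir}(\theta')$.
> 5. Set $v_{t+1}=v_t+\eta^2q(\|\nu_t-v_t\|)\,(\nu_t-v_t)$.

The correction is a variant of the mirror descent with a stabilising penalty of Jacobsen and Cutkosky (2022). The constraint is handled as in Cutkosky and Orabona (2018). The anchor balances movement against error, in the spirit of Chen et al. (2018).

**Lemma 3.1.** There is a universal constant $C_0\ge3$ with the following property. Suppose $\mathcal C$ has diameter $\Delta\le\rho e^A$ and $\|\nabla_t\|\le G$. Then, for all $u_1,\dots,u_M\in\mathcal C$,
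$$\sum_{t=1}^M\langle\nabla_t,\hat x_t-u_t\rangle\le C_0G\Big(\frac{\Delta+P_M(u)}\eta+\eta\rho M+\eta\sum_{t=1}^Mh(\|\nu_t-u_t\|)\Big).$$

The proof is in Appendix B. Neither $P_T(\nu)$ nor $\xi_t$ appears in this bound. The only property required of the experts is a small average distance to the minimisers.

### 3.2 Minimax rates

Write $F(s)=GT\big(\delta+\sqrt{\delta\min\{s,d\delta\}}\big)$.

**Theorem 3.2.**

1. In every dimension,
$$\mathcal R^{\rm cvx}\lesssim GT\big(\delta+\sqrt{\delta r_\infty}\big)=GP+G\min\Big\{\sqrt{DTP},\ \Big(\frac G\lambda\Big)^{1/3}\frac{T^{1/3}P^{2/3}}{K^{1/6}}\Big\}.$$
If $d\ge Kr_\infty/\delta$, both $\mathcal R^{\rm cvx}$ and $\bar{\mathcal R}^{\rm cvx}$ have exactly this order.
2. Under (3), $\ F(r)\lesssim\mathcal R^{\rm cvx}\lesssim L\,F(r)$.
3. In every dimension, $\ F(\bar r)\lesssim\bar{\mathcal R}^{\rm cvx}\lesssim\bar L\,F(\bar r)$.

The proof is in Appendices A and D. In the discussion below, $G,D,\lambda$ are of order one.

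**Time complexity.** Take $P=\sqrt T$. By part 3, regret $O(P+\sqrt T)$ requires $\Omega(T\min\{T,d\})$ queries in total. A dimension-free version of the D-OGD guarantee, stated with the path of the true minimisers, therefore costs $\Omega(T^2)$ queries. This holds even under strong convexity, and even for Newton or higher-order inner procedures. By part 1, $O(T^2)$ queries suffice for strongly convex losses.

**Role of the path length.** By (1), every lower bound on regret also bounds $GD+GP_T(\nu)+\sum_t\xi_t$ from below, however the experts are built. Take $P=\sqrt T$, $d\ge T^{2/3}$ and a total of $O(T^{3/2})$ queries. Any procedure guaranteeing $\sum_t\xi_t=O(\sqrt T\log T)$ must then have $\mathbb E P_T(\nu)\gtrsim T^{7/12}$ on some sequence, for large $T$. This applies to the cheaper version of CONSTRUCT. Its experts must travel polynomially further than the minimisers.

**Comparison with literature.** One gradient per round gives $\tilde O(T^{1/3}P^{2/3})$ (Wang et al., 2026). Running $K$ gradient steps on each loss and predicting the result gives $O(P+T/\sqrt K)$. Theorem 3.2 improves on both for $1\ll K\ll(T/P)^2$, and shows that the improved rate is optimal. To our knowledge, the optimal dependence on $K$ was not known. The term $d^{1/8}T^{1/4}P^{3/4}K^{-1/4}$ is the smallest of the three in the table when $(T/(PK))^{2/3}\le d\le(KT/P)^{2/3}$. There is no conflict with the $O(P)$ bounds for smooth losses, since our classes place no bound on second derivatives.

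## 4 Conclusion

A query budget determines how closely the minimisers can be tracked. For secant losses, the optimal regret per round is proportional to this distance. For strongly convex losses in high dimension, tempering lowers it to the geometric mean of the distance and the drift.

Two questions remain. *(i)* For per-round budgets, we have not determined the rate when $d/72<K<11d\bar L$, or when $d<32\log(16T)$ and $K<11d\bar L$. What is it there? *(ii)* Our algorithms are tuned with $P$, and the dimension-dependent experts are designed to save queries rather than arithmetic. Can one practical algorithm attain all these rates without knowing $P$?

## References

- D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
- G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
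- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.
- N. Chen, G. Goel and A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. COLT, 2018.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
- M. Haddouche, O. Wintenberger and B. Guedj. Online (non-)convex learning via tempered optimism. arXiv:2301.07530, 2023.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
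- L. Madden, S. Becker and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *J. Optim. Theory Appl.*, 2021.
- A. Mokhtari, S. Shahrampour, A. Jadbabaie and A. Ribeiro. Online optimization in dynamic environments: improved regret rates for strongly convex problems. CDC, 2016.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Sellke. Chasing convex bodies optimally. SODA, 2020.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- H. Zhang and W. Yin. Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645, 2013.
- L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
- L. Zhang, T. Yang, J. Yi, R. Jin and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. NeurIPS, 2017.
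- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Structure of the appendix

Appendix A derives the lower bounds from Proposition 2.3. Appendix B analyses TEMPER, Appendix C builds the experts, and Appendix D combines them into the upper bounds. Throughout, $e_t=\|\nu_t-u_t\|$ and $p_t=\|u_{t+1}-u_t\|$, with the last comparator repeated once.

## A Proofs of the lower bounds of Theorems 2.2 and 3.2

**The term $GP$.** Let the $u_t$ be independent and uniform on $\{(\pm\delta/2,0,\dots,0)\}$. Take
$$\ell_t(x)=\frac\lambda2\|x-u_t\|^2+\frac G4\sqrt{(x_1-u_{t,1})^2+\delta^2/16}.$$
These are strongly convex losses with $P_T(u)\le P$. Since $\hat x_t$ is independent of $u_t$, each round has expected regret at least $\frac G4(\frac\delta2-\frac\delta4)$. All four minimax regrets are therefore at least $GP/16$. This covers every case in which the integer $n$ chosen below is zero.

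**Per-round budget.** Assume (3). Choose $n=\lfloor r/(32\delta)\rfloor$ for secant losses, and $n=\lfloor\min\{r/\delta,d\}/32\rfloor$ for strongly convex ones. Then $\rho\le r/128$. Take $m=\min\{n,\lfloor d/(72K)\rfloor\}$, so the first two conditions in (4) hold.

If $m=n$, the third condition reads $\rho^3\le r_1^3/384^2$, which holds. The fourth holds because $J=1$ and $N\ge36$.

If $m<n$, then $m\ge d/(144K)$. The third condition follows from $\rho\le r_2/96$. Also $N\ge d/4$, so $J\le T\le e^{d/32}/16\le e^{N/8}/16$.

Proposition 2.3 now gives the lower bounds in part 2 of both theorems.

**Pooled budget.** Take $m=n=\lfloor\bar r/(72\delta)\rfloor$. Then $n\le N\le d/2$ and $\rho\le r_\infty/288$, so (4) holds as in the case $m=n$ above. This gives part 3 of both theorems. Part 1 follows because $\bar r=r_\infty$ when $d\ge Kr_\infty/\delta$. ∎

## B Proof of Lemma 3.1

For $c\ge1$ we have $q(cs)\le cq(s)$ and $h(cs)\le c^2h(s)$. In particular, $h(s+s')\le4h(s)+4h(s')$. Put $z_t=u_t-v_t$, so that $\|z_t\|\le\Delta$. Let
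$$V=\Delta+P_M(u)+\eta^2\sum_th(e_t).$$

**The anchor.** Let $\mu_t=\|\nu_t-v_t\|$. Line 5 is a convex combination, and $\|z_t\|\ge\mu_t-e_t$. Hence
$$\|z_{t+1}\|\le\|z_t\|-\eta^2q(\mu_t)(\mu_t-2e_t)+p_t .$$
Considering $\mu_t\ge4e_t$ and $\mu_t<4e_t$ separately gives $2q(\mu_t)e_t\le\frac12h(\mu_t)+8h(e_t)$. Summing yields $\eta^2\sum_th(\mu_t)\le16V$. Now $\|v_{t+1}-v_t\|=\eta^2h(\mu_t)$ and $\|z_t\|\le\mu_t+e_t$, so
$$\sum_t\|z_{t+1}-z_t\|\le17V,\qquad\eta^2\sum_th(\|z_t\|)\le68V. \tag{7}$$

**The correction.** Define
$$\Phi_t(\theta)=\int_0^{\|\theta\|}(R(s)-\rho)\,ds-\langle\theta,z_t\rangle .$$
Then $\nabla\Phi_t(\theta_t)=w_t-z_t$. Since $R'$ is increasing, the Hessian at $\theta$ has norm at most $R'(\|\theta\|)=h(R(\|\theta\|))$. Also $(\log R)'\le A$.

We have $\|\theta_t\|\le2$ and $\|g_t\|\le1$, so both $\theta_t$ and $\theta'$ have norm at most $a+\eta$. Moreover $h(R(a+\eta))\le e^{2A\eta}h(R(a))\le2h(R(a))$. Taylor's formula gives
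$$\Phi_t(\theta')\le\Phi_t(\theta_t)-\eta\langle g_t,w_t-z_t\rangle+\eta^2h(R(a)).$$

Along a ray from the origin, the derivative of $\Phi_t$ at radius $s$ is at least $R(s)-\rho-\|z_t\|$. Since $R(2)-\rho\ge\rho e^A\ge\Delta$, reducing the norm of $\theta'$ to $a$ does not increase $\Phi_t$.

Let $a^+=\|\theta_{t+1}\|$. Then $R(a^+)\ge e^{-4\eta^2A^2}R(a)\ge\frac34R(a)$. Either $a-a^+=4\eta^2q(R(a))$, or $a-a^+$ is smaller and $R(a^+)=\rho$. In both cases, passing from $a$ to $a^+$ increases $\Phi_t$ by at most
$$4\eta^2q(R(a))\big(\|z_t\|+\rho-\tfrac34R(a)\big).$$
Adding the Taylor remainder gives $\eta^2q(R(a))\big(4(\|z_t\|+\rho)-2R(a)\big)$. This is positive only if $R(a)\le2(\|z_t\|+\rho)$, so it is at most $8\eta^2h(\|z_t\|+\rho)$. As $h(\rho)=\rho$,
$$\eta\langle g_t,w_t-z_t\rangle\le\Phi_t(\theta_t)-\Phi_t(\theta_{t+1})+32\eta^2\big(\rho+h(\|z_t\|)\big).$$

On the ball of radius $2$, we have $\Phi_{t+1}-\Phi_t\le2\|z_{t+1}-z_t\|$ and $\Phi_t\ge-2\Delta$. Also $\Phi_1(\theta_1)=0$. Summing and using (7),
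$$\eta\sum_t\langle g_t,w_t-z_t\rangle\lesssim V+\eta^2\rho M. \tag{8}$$

**The projection.** Let $\tilde x_t=v_t+w_t$. The projection inequality gives $\langle\operatorname{dir}(\tilde x_t-\hat x_t),\tilde x_t-u_t\rangle\ge\|\tilde x_t-\hat x_t\|$. Therefore
$$\langle\nabla_t,\hat x_t-u_t\rangle\le\langle\nabla_t,\tilde x_t-u_t\rangle+G\|\tilde x_t-\hat x_t\|\le2G\langle g_t,w_t-z_t\rangle .$$
Combining this with (8) proves the lemma. ∎

## C An explicit construction of experts

**Lemma C.1.** For secant losses, there are deterministic procedures that output $\nu_t\in\mathcal K$ at the end of round $t$ with the following guarantees.

- (a) With a per-round budget, $\sum_te_t^2\lesssim Tr_\infty^2$.
- (b) With a per-round budget and under (3), $\sum_te_t^2\lesssim\sqrt L\,Tr_2^2$.
- (c) With a pooled budget, $\sum_te_t\lesssim T(\delta+\bar Lr_3)$. If $K\ge11d\bar L$, this procedure also obeys the per-round budget.

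Part (b) uses a bound for a cutting-plane game. For a fixed target, the optimal order is $D\sqrt d$ (see Gupta et al., 2026). We need a moving target, and give a proof based on the functional Steiner point of Sellke (2020).

**Lemma C.2.** For $j=1,\dots,M$, a player chooses $y_j\in\mathcal K$ and then sees a vector $g_j$ of norm $0$ or $1$. Put $\kappa=1+\sqrt{2\log M}$. There is a deterministic strategy such that
$$\sum_j\langle g_j,y_j-u_j\rangle\le12\kappa(\sqrt d+\kappa)\big(D+P_M(u)\big)$$
for every sequence $u_j\in\mathcal K$ that makes all the summands non-negative.

*Proof.* Let $c=1/(6\kappa)$, $\Lambda=\sqrt d+\kappa$ and $Z\sim\mathcal N(0,I_d)$. Define
$$H_j(z)=\max\Big\{\langle z,x_j\rangle+\sum_{i<j}\big(c\langle g_i,y_i-x_i\rangle-\Lambda\|x_{i+1}-x_i\|\big)\Big\}.$$
The maximum is over $x_1,\dots,x_j\in\mathcal K$ with $\langle g_i,y_i-x_i\rangle\ge0$ for $i<j$. This set is non-empty, since we may take $x_i=y_i$ for $i<j$. The function $H_j$ is convex, and its gradient exists and lies in $\mathcal K$ almost everywhere. Play $y_j=\mathbb E\nabla H_j(Z)$.

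Let $\psi(z)=\langle g_j,\nabla H_j(z)-y_j\rangle$. Then $|\psi|\le D$, and its positive and negative parts satisfy $\mathbb E\psi_+(Z)=\mathbb E\psi_-(Z)=:I$. For any $\beta\ge c$, the constraint at index $j$ allows us to raise its coefficient from $c$ to $\beta$. Using convexity next, for almost every $z$,
$$H_{j+1}(z)-D(\|z\|-\Lambda)_+\le H_j(z-\beta g_j)+\beta\langle g_j,y_j\rangle\le H_j(z)-\beta\psi(z-\beta g_j).$$
Choose $\beta=2c$ if $\psi(z-2cg_j)>0$, and $\beta=c$ otherwise. This gives
$$H_{j+1}(z)-H_j(z)\le c\,\psi_-(z-cg_j)-2c\,\psi_+(z-2cg_j)+D(\|z\|-\Lambda)_+ .$$

If $g_j=0$, then $\psi=0$. Otherwise, the law of $Z-\beta g_j$ has density $e^{-\beta\zeta-\beta^2/2}$ relative to that of $Z$, where $\zeta=\langle z,g_j\rangle$. Split the integrals at $\zeta=-\kappa$ and $\zeta=\kappa$ respectively. A standard normal exceeds $\kappa-1$ with probability at most $1/M$, so
$$\mathbb E\psi_-(Z-cg_j)\le e^{1/6}I+\frac DM,\qquad\mathbb E\psi_+(Z-2cg_j)\ge e^{-7/18}I-\frac DM .$$
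Gaussian concentration gives $\mathbb E(\|Z\|-\Lambda)_+\le\int_\kappa^\infty e^{-s^2/2}ds\le1/M$. Since $e^{1/6}\le2e^{-7/18}$, we obtain $\mathbb EH_{j+1}(Z)\le\mathbb EH_j(Z)+2D/M$.

Finally, $\mathbb EH_1(Z)\le D\sqrt d/2$. The path $(u_1,\dots,u_M,u_M)$ shows that $\mathbb EH_{M+1}(Z)\ge c\sum_j\langle g_j,y_j-u_j\rangle-\Lambda P_M(u)$. Rearranging proves the claim. ∎

*Proof of Lemma C.1.* For (a) and (b), treat the $KT$ queries $y_j$ as one online sequence in which each loss is repeated $K$ times. Its minimisers $u_{t(j)}$ still have path length at most $P$. Let $\nu_t$ be the average of the queries of round $t$, and put $\Sigma=\sum_j\|y_j-u_{t(j)}\|^2$. Jensen's inequality and (2) give
$$\sum_te_t^2\le\frac\Sigma K,\qquad\lambda\Sigma\le\sum_j\langle\nabla\ell_{t(j)}(y_j),y_j-u_{t(j)}\rangle .$$

(a) If $r_1\ge D$, any experts will do. Otherwise, generate the $y_j$ by TEMPER on $\mathcal K$, giving it its own prediction $y_j$ as the expert. Use $\rho=r_1$, $A=\log(3D/r_1)$ and $\eta=\lambda r_1/(2C_0G)$. These are admissible because $4A\eta\le3/C_0$. Lemma 3.1 and $h(s)\le s^2/r_1$ give
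$$\lambda\Sigma\le\frac{4C_0^2G^2P}{\lambda r_1}+\frac\lambda2KTr_1^2+\frac\lambda2\Sigma .$$
Since $G^2P/\lambda^2=KTr_1^3$, we get $\Sigma\lesssim KTr_1^2$.

(b) Apply Lemma C.2 with $M=KT$ and $g_j=\operatorname{dir}(\nabla\ell_{t(j)}(y_j))$. Its summands are non-negative by (2). Under (3), $\kappa\lesssim\sqrt L\lesssim\sqrt d$. Hence $\lambda\Sigma\lesssim G\sqrt{dL}\,P$, which is the claim.

(c) Let $\alpha=\lambda\delta/G\le1/2$ and $M=\lceil11d\log(1/\alpha)\rceil\le11d\bar L$. We first show that $M$ queries locate the minimiser $u$ of a single loss $\ell$ within distance $\delta$.

Starting from $\mathcal K$, query the centroid $x$ of the current body and keep the points $y$ with $\langle\nabla\ell(x),y-x\rangle\le0$. A zero gradient identifies $u$. Otherwise, a halfspace through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). After $M$ steps, the remaining fraction is less than $\alpha^{5d}$.

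Suppose every query is further than $\alpha\delta/2$ from $u$. By (2), every cut keeps all points within distance $\alpha^3\delta/4\ge\alpha^5D$ of $u$. The final body then contains $u+\alpha^5(\mathcal K-u)$, a contradiction. So the query of smallest value has excess loss at most $G\alpha\delta/2=\lambda\delta^2/2$, and lies within $\delta$ of $u$.

Run this procedure in the rounds divisible by $H=\lceil M/K\rceil$, and keep the latest output as the expert, starting from the origin. This uses at most $KT$ queries and gives $\sum_te_t\le\delta T+H(D+P)$. If $K\ge M$, it obeys the per-round budget. ∎

## D Proofs of the upper bounds

**Theorem 2.2.** Play $\hat x_1=0$ and $\hat x_{t+1}=\nu_t$. Then
$$\operatorname{D-Regret}_T\le G\sum_t\|\hat x_t-u_t\|\le G\Big(D+P+\sum_te_t\Big).$$
Choose the best applicable procedure in Lemma C.1, and use the Cauchy–Schwarz inequality in cases (a) and (b). This proves all four upper bounds. ∎

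**Theorem 3.2, parts 2 and 3.** Suppose $\sum_te_t\le\rho T$, with $\delta\le\rho\le D$. Run TEMPER on $\mathcal K$ with $\nabla_t=\nabla\ell_t(\hat x_t)$ and
$$A=\log(3D/\delta)\le\min\{L,\bar L\},\qquad\eta=\min\Big\{\sqrt{\frac\delta{A\rho}},\frac1{4A}\Big\}.$$
Convexity, Lemma 3.1 and $h(s)\le As$ give regret $\lesssim GT(\sqrt{A\delta\rho}+A\delta)$. Lemma C.1 allows $\rho\lesssim\delta+L^{1/4}r$ in part 2, and $\rho\lesssim\delta+\bar L\bar r$ in part 3. As $\bar r\le d\delta$, only part 2 with $r>d\delta$ remains. In that case, play the strategy of Lemma C.2 with $g_t=\operatorname{dir}(\nabla\ell_t(\hat x_t))$. Its regret is $\lesssim G\sqrt{dL}\,P$. ∎

**Theorem 3.2, part 1.** If $r_\infty\le\delta$, use Theorem 2.2. If $r_\infty=D$, apply Lemma 3.1 with $\nu_t=0$, $\rho=D$, $A=1$ and $\eta=\frac14\sqrt{\delta/D}$. We may thus assume $\delta<r_1<D$. Put
$$\Gamma=\sqrt{r_1/\delta}\ge1,\qquad\sigma=\frac G{\lambda\sqrt K}=\Gamma r_1 .$$

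Besides the experts of Lemma C.1(a), compute points $\nu'_t\in\mathcal K$ with $\|\nu'_t-u_t\|\le\sigma$. To do so, take $K$ projected gradient steps on $\ell_t$, the $j$-th of size $1/(\lambda(j+1))$. By (2), the squared errors satisfy
$$a_{j+1}\le\frac{j-1}{j+1}\,a_j+\frac{G^2}{\lambda^2(j+1)^2},$$
and induction gives $a_{j+1}\le G^2/(\lambda^2(j+1))$. This doubles the number of queries. For $K\ge2$, running the whole argument with $\lfloor K/2\rfloor$ restores the budget and changes only constants. For $K=1$ we have $\sigma\ge D$, and $\nu'_t=0$ needs no query.

The first round costs at most $GD$. Divide the other rounds into phases. A phase that starts after round $t_0$ ends at the first round $t_1$ with $\|\nu'_{t_1}-\nu'_{t_0}\|>4\sigma$. Let $\mathcal C$ be the set of points of $\mathcal K$ within distance $5\sigma$ of $\nu'_{t_0}$. Then $u_t\in\mathcal C$ for $t_0\le t<t_1$, and $\|u_{t_1}-u_{t_0}\|>2\sigma$. Hence at most $P/(2\sigma)$ phases are completed, and the diameters of the sets $\mathcal C$ sum to at most $5P+D\le6P$.

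In each phase, restart TEMPER on $\mathcal C$ with $\rho=r_1$, $A=4\Gamma$ and $\eta=1/(16\Gamma)$. This is admissible because $e^{4\Gamma}\ge10\Gamma$. Give it the experts projected on $\mathcal C$, which does not increase their errors for $t<t_1$.

The last round of a completed phase costs at most $G(10\sigma+p_{t_1-1})$, so these rounds cost at most $6GP$ in total. On the other rounds, convexity and Lemmas 3.1 and C.1(a) bound the regret by a constant times
$$G\Big(\Gamma P+\frac{r_1T}\Gamma+\frac1{\Gamma r_1}\sum_te_t^2\Big)\lesssim GT\sqrt{\delta r_1}.\qquad∎$$
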